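\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{When A Little Unlicensed Spectrum Lowers Welfare: Sharp Thresholds For Competing Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Opening a band for unlicensed use can lower social welfare. We determine when the first units of unlicensed bandwidth must have this effect, for concave demand, convex latencies that vanish at zero load, and any number of dissimilar providers in pure-strategy equilibrium. With a monopolist they always do, which removes the side condition from a theorem of Subramanian, Honig and Berry. With competing providers, let $\alpha$ be the largest market share and $\eps$ the demand elasticity before the band is opened. Welfare falls under price competition if $\alpha\le(1+\eps)/4$, and under quantity competition if $\alpha(1+\eps-\alpha)\le\eps^2$. Both conditions are sharp: every other attainable pair $(\alpha,\eps)$ occurs in a market where welfare rises. Under price competition no condition on shares is needed if the licensed latencies are polynomials of degree at most four with non-negative coefficients, and this fails at degree five.
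\end{abstract}

\section{Introduction}\label{sec:intro}

A regulator who frees a band of spectrum can license it or open it to everyone as white-space. Open access adds capacity and puts pressure on the prices of the licensed providers. However, nobody is charged for the congestion that they cause in an open band, so it can attract users who would be served more efficiently elsewhere. It is therefore useful to know in which markets a small open band does more harm than good.

Nguyen, Zhou, Berry, Honig and Vohra~\cite{NZBHV} showed that welfare can decrease over a range of unlicensed bandwidths. For homogeneous users, their theorem concerns one incumbent with box demand and affine latencies. They extend the loss to some convex latencies, and treat several incumbents in a numerical example. The closest work to ours is by Subramanian, Honig and Berry~\cite{SHB}, who consider a monopolist with general concave demand and convex latencies. Their Theorem~1 states that welfare has a negative derivative at zero white-space if the latencies are linear, or if a certain inequality holds at the monopoly operating point. They also observe a decrease numerically in a symmetric linear duopoly. The later work~\cite{BHNSV} allows many providers, but in a different model, where the providers control the traffic in the shared band and can charge for it.

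The aim of this paper is to extend the theorem of~\cite{SHB} to any number of providers with different capacities and latency functions, and to find where it stops being true. We keep the assumptions of concave demand and convex latencies vanishing at zero, and study the marginal effect of white-space on pure-strategy equilibria. For a monopolist we show that no side condition is needed. For competing providers the conclusion can fail. Our main results identify, for price and for quantity competition, exactly which values of the largest market share and the demand elasticity guarantee it. For price competition we also give conditions on the latencies that make market shares irrelevant.

Some of the ideas are classical. Output changes are weighted by profit margins in the welfare analyses of Lahiri and Ono~\cite{LO} and Farrell and Shapiro~\cite{FS}, who point out the value of shifting output to large firms. The loss from zero-margin supply that displaces profitable output appears in Brander and Krugman~\cite{BK}. Solving linearized equilibrium conditions through aggregates follows Dixit~\cite{Dixit}. The additional difficulty under price competition is that each provider's margin depends on the slopes of her rivals' latencies, and these slopes move when traffic does.

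Section~\ref{sec:model} sets up the model and Section~\ref{sec:results} states the results. Section~\ref{sec:discuss} discusses their meaning and limits, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Model}\label{sec:model}

We work in the model of~\cite{SHB}, which builds on~\cite{AO,HTW}. A user's delivered price is the access price plus the latency. At delivered price $\lambda\in[0,p_{\max}]$ a mass $D(\lambda)$ of users wants service. The function $D$ is continuous, concave and strictly decreasing, is $C^2$ on $(0,p_{\max})$, and has $D(0)=q_{\max}$ and $D(p_{\max})=0$. Its inverse $P$ is also concave.

A \emph{latency function} is a continuous, convex, strictly increasing function $f$ on $[0,\infty)$ that is $C^2$ on $(0,\infty)$ and has $f(0)=0$. It satisfies
\begin{equation}\label{eq:cvx}
0<f(x)\le xf'(x)\qquad(x>0).
\end{equation}
There are $N$ licensed providers. Provider $i$ has latency function $l_i$, into which we absorb her capacity $C_i$; thus $l_i(q)=f(q/C_i)$ if she uses technology $f$. White-space of bandwidth $W$ has access price zero and latency $l_w(q_w/W)$, where $l_w$ is any latency function. We write $g=l_w^{-1}$.

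Given prices $p_i$, the user (Wardrop) equilibrium is the unique solution of
\begin{equation}\label{eq:clear}
D(\lambda)=Wg(\lambda)+\sum_i q_i,\quad q_i=l_i^{-1}\big((\lambda-p_i)^+\big).
\end{equation}
Provider $i$ earns $R_i=p_iq_i$, and the total welfare is
\[
T=\int_\lambda^{p_{\max}}D(y)\,dy+\sum_iR_i .
\]

In the \emph{price game} the providers simultaneously choose $p_i\in[0,p_{\max}]$, as in~\cite{NZBHV,AO,HTW}. In the \emph{quantity game} they choose $q_i\in[0,q_{\max}]$. Then $\lambda$ solves the first equation in \eqref{eq:clear}, with $\lambda=0$ if $\sum_iq_i>q_{\max}$, and $p_i=\lambda-l_i(q_i)$. The duopoly best responses in~\cite{SHB} are computed in quantities. The two games coincide when $N=1$.

Equilibrium always means pure-strategy Nash equilibrium. With an equilibrium at $W=0$ we associate the shares and the elasticity
\[
\alpha_i=\frac{q_i}{D(\lambda)},\qquad \alpha=\max_i\alpha_i,\qquad \eps=-\frac{\lambda D'(\lambda)}{D(\lambda)},
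\]
and the margins $m_i=p_i-q_il_i'(q_i)$. The equilibrium is \emph{regular} if the providers' first-order conditions have a non-singular Jacobian in the strategies. It is \emph{strict} if each provider plays her unique best response and her revenue has a negative second derivative there.

\begin{lem}\label{lem:cont}
In either game, an equilibrium at $W=0$ has $p_i,q_i>0$ for all $i$. If it is regular, it has a neighborhood in which the first-order conditions have exactly one solution for each small $W$. This solution is $C^1$ in $W$, and along it
\begin{equation}\label{eq:dT}
T'(0)=\sum_i m_i\,\frac{dq_i}{dW}\Big|_{W=0}.
\end{equation}
If the equilibrium is also strict, the solution is an equilibrium for all small $W$. If in addition the equilibrium at $W=0$ is unique, so is the equilibrium for small $W$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:cont}.
\end{IEEEproof}

We call white-space \emph{harmful} at an equilibrium if the equilibrium is regular and $T'(0)<0$, and \emph{beneficial} if it is regular and $T'(0)>0$. In the harmful case, every nearby equilibrium with small $W>0$ has strictly lower welfare. Regularity is a conclusion of the theorems below and is never assumed.

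\section{Equilibria with incremental white-space}\label{sec:results}

We begin with a single provider.

\begin{thm}\label{thm:mono}
With a monopolist, white-space is always harmful. If $q$ is the monopoly traffic and $\hat q_w=g(P(q))$, then
\begin{equation}\label{eq:side}
\hat q_w+\frac{qP'}{l_w'(\hat q_w)}>0
\end{equation}
and
\begin{equation}\label{eq:mono}
T'(0)=qP'\,\frac{\Big(\hat q_w+\frac{qP'}{l_w'(\hat q_w)}\Big)P'+q\hat q_wP''}{2P'+qP''-2l_1'-ql_1''}<0,
\end{equation}
where the derivatives of $P$ and $l_1$ are evaluated at $q$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:mono}.
\end{IEEEproof}

The weak form of \eqref{eq:side} is the side condition in~\cite[Theorem~1]{SHB}, so that condition holds automatically. Formula \eqref{eq:mono} agrees with the one given there except for the term $ql_1''$, which is missing there and does not affect the sign.

We turn to price competition among arbitrary providers.

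\begin{thm}\label{thm:price}
Consider the price game with $N\ge2$. Every equilibrium at $W=0$ has $\alpha<\min\{1,(2+\eps)/3\}$.
\begin{enumerate}
\item[(a)] If an equilibrium satisfies
\begin{equation}\label{eq:pth}
\alpha\le\frac{1+\eps}{4},
\end{equation}
then white-space is harmful there, and $dq_i/dW<0$ at $W=0$ for every provider.
\item[(b)] Let $\eps>0$ and $(1+\eps)/4<\alpha<\min\{1,(2+\eps)/3\}$. For every $l_w$ there is a market, with some number of providers, that has a strict equilibrium with these values of $\alpha$ and $\eps$ at which white-space is beneficial.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendices~\ref{app:lin} and~\ref{app:share}.
\end{IEEEproof}

In particular, white-space is harmful whenever no provider has more than a quarter of the market, and whenever $\eps\ge3$. Neither number can be improved.

Outside the region \eqref{eq:pth} the shape of the latencies matters. Recall that $f$ is log-concave if $ff''\le(f')^2$ on $(0,\infty)$. We measure curvature at an equilibrium by $\rho_i=q_il_i''(q_i)/l_i'(q_i)$, which equals $d-1$ when $l_i(q)=(q/C_i)^d$.

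\begin{thm}\label{thm:lc}
Consider the price game with $N\ge2$.
\begin{enumerate}
\item[(a)] Let $l_1,\dots,l_N$ be log-concave. White-space is harmful at every equilibrium with $\max_i\rho_i-\min_i\rho_i\le6$. If demand is linear, it is harmful at every equilibrium.
\item[(b)] If the providers have the same latency function, log-concave or not, white-space is harmful at every symmetric equilibrium.
\item[(c)] Let $f$ be any latency function that is not log-concave. There is a duopoly with linear $D$, $l_1$ and $l_w$, and with $l_2(q)=f(q/C_2)$, that has a strict equilibrium at which white-space is beneficial.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:lc}.
\end{IEEEproof}

Part (a) covers the power laws $(q/C_i)^d$ with any common $d\ge1$ and any capacities. For polynomials we obtain an exact threshold on the degree.

\begin{cor}\label{cor:poly}
If $l_1,\dots,l_N$ are polynomials of degree at most four with non-negative coefficients, white-space is harmful at every equilibrium of the price game. This is false for degree five. If $l_1,\dots,l_N$ are linear, the price game has a unique equilibrium for each small $W\ge0$, and $T(W)<T(0)$ for small $W>0$.
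\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:poly}.
\end{IEEEproof}

Under quantity competition the threshold is different, and linear functions already show that it is sharp.

\begin{thm}\label{thm:quant}
The quantity game with $N\ge2$ has a unique equilibrium at $W=0$. It is strict and regular, and has $\alpha<\min\{1,\eps\}$.
\begin{enumerate}
\item[(a)] If
\begin{equation}\label{eq:qth}
\alpha(1+\eps-\alpha)\le\eps^2,
\end{equation}
and in particular if $\eps\ge1$, then white-space is harmful, and $dq_i/dW<0$ at $W=0$ for every provider.
\item[(b)] Let $0<\alpha<\min\{1,\eps\}$ violate \eqref{eq:qth}. There is a market with linear demand and linear latencies, with some number of providers, whose equilibrium has these values of $\alpha$ and $\eps$ and in which white-space is beneficial.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:quant}.
\end{IEEEproof}

\section{Discussion}\label{sec:discuss}

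Formula \eqref{eq:dT} explains the results. The white-space fills until its latency equals the value of service to the marginal user, so to first order it creates no surplus of its own. Welfare changes only through the licensed traffic. The open band takes users away from the providers, but it also makes their demand more elastic, which encourages them to expand. The second effect is strongest for a provider with a high margin. It never prevails for a monopolist. It can prevail for a large provider with small rivals, because she can expand at their expense.

Neither form of competition is uniformly more prone to the loss. At $\eps=1/2$ a loss is guaranteed for largest shares up to $37.5\%$ under price competition, but only up to about $19\%$ under quantity competition. At $\eps=1$ the figures are $50\%$ and $100\%$. The two games can also disagree in one market. Take $D(y)=1-y$, $l_w(x)=x$ and $l_i(q)=q/C_i$ with $C_1=38$ and $C_2=1/2$. White-space is harmful in the price game by Corollary~\ref{cor:poly}, and beneficial in the quantity game by the calculation that ends Appendix~\ref{app:quant}.

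The results have several limits. They concern small $W$, homogeneous users and latencies that vanish at zero load. With nonlinear latencies, price games of this kind can lack pure equilibria~\cite{AO}; our sufficient conditions apply to the equilibria that exist, and Lemma~\ref{lem:cont} shows that the strict ones persist. The markets built for Theorem~\ref{thm:price}(b) have many providers and a sharply bending demand curve, and we impose no dynamic stability requirement on their equilibria. Fixing $N$ or adding such a requirement might enlarge the region \eqref{eq:pth}. Finally, we do not claim that the constant $6$ in Theorem~\ref{thm:lc} is optimal.

\section{Conclusions}\label{sec:conc}

With concave demand and convex latencies vanishing at zero, a small amount of white-space always lowers welfare in a monopoly. For pure equilibria among competing providers, we found the exact sets of largest shares and elasticities that force the same outcome. Under price competition the loss also occurs for all polynomial latencies with non-negative coefficients up to degree four, whatever the shares. How much white-space is needed to recover the loss in these general markets is left open.

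\appendices

\section{Continuation of equilibria}\label{app:cont}

In the price game, $\lambda$ is at least the positive value that it takes when all prices are zero, so a small positive price earns positive revenue. In the quantity game, $\lambda=0$ would give some provider negative revenue. Hence $\lambda>0$ in equilibrium, and a small positive quantity earns positive revenue. In both games, therefore, $p_i,q_i>0$ and $0<\lambda<p_{\max}$.

Near such a point, \eqref{eq:clear} makes the revenues $C^2$ functions of the strategies and of $W$, also for slightly negative $W$. The implicit function theorem gives the $C^1$ solution. Write a dot for $d/dW$. Since $R_i=q_i(\lambda-l_i(q_i))$,
\[
\dot T=-D(\lambda)\dot\lambda+\sum_i\big(q_i\dot\lambda+m_i\dot q_i\big),
\]
and $D(\lambda)=\sum_iq_i$ at $W=0$. This proves \eqref{eq:dT}.

Suppose that the equilibrium is strict. On a small interval around her strategy, a provider's revenue remains strictly concave when $W$ and the rivals' strategies change slightly. Outside that interval it remains below its value at the solution, by continuity and compactness. So the solution is an equilibrium. Every limit point of equilibria as $W\to0$ is an equilibrium at $W=0$, which gives the last claim of Lemma~\ref{lem:cont}.

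We record a test for strictness in the price game at $W=0$. Against fixed rival prices, provider $i$ faces the residual demand
\begin{equation}\label{eq:res}
r_i(y)=D(y)-\sum_{j\ne i}l_j^{-1}\big((y-p_j)^+\big).
\end{equation}
Suppose that $r_i$ is concave on the range of delivered prices that she can induce. Then her revenue $q\,(r_i^{-1}(q)-l_i(q))$ is strictly concave in her traffic $q$, with a negative second derivative wherever all providers are active. Her first-order condition then identifies a strict best response.

\section{Monopoly case}\label{app:mono}

At $W=0$ the revenue $R=q(P(q)-l_1(q))$ has
\[
R_{qq}=2P'+qP''-2l_1'-ql_1''<0.
\]
So the optimum is unique, strict and regular. It satisfies $P+qP'=l_1+ql_1'>0$, and $m_1=-qP'$. By \eqref{eq:cvx}, $\hat q_wl_w'(\hat q_w)\ge l_w(\hat q_w)=P>-qP'$, which is \eqref{eq:side}.

For fixed $q$, the equation $\lambda=P(q+Wg(\lambda))$ gives $\partial\lambda/\partial W=P'(q)g(P(q))$ at $W=0$. Hence $R_{qW}$ is the derivative in $q$ of $qP'(q)g(P(q))$. This is the numerator of the fraction in \eqref{eq:mono}, and it is negative by \eqref{eq:side} and $P''\le0$. Now $\dot q=-R_{qW}/R_{qq}<0$, and \eqref{eq:dT} gives \eqref{eq:mono}.

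\section{Linearized price competition}\label{app:lin}

Sums run over the providers $1,\dots,N$. Define
\[
\gamma_i=\frac1{l_i'(q_i)},\quad K=-D'(\lambda)+Wg'(\lambda)+\sum_j\gamma_j,\quad\sigma_i=\frac{\gamma_i}K .
\]
By \eqref{eq:clear}, $\partial\lambda/\partial p_i=\sigma_i$ and $\partial q_i/\partial p_i=-\gamma_i(1-\sigma_i)$. The first-order conditions (compare~\cite{AO}) are thus
\begin{equation}\label{eq:foc}
q_i/\gamma_i=(1-\sigma_i)p_i .
\end{equation}
They are equivalent to $m_i=q_i/(K-\gamma_i)$, and also to $m_i=\sigma_ip_i$.

Fix an equilibrium at $W=0$, and choose the unit of money so that $\lambda=1$. Put $\sigma_0=-D'(1)/K>0$, so that $\sigma_0+\sum_j\sigma_j=1$. By \eqref{eq:cvx} and \eqref{eq:foc}, $1-p_i=l_i(q_i)\le(1-\sigma_i)p_i$. Hence
\begin{equation}\label{eq:pb}
\frac1{2-\sigma_i}\le p_i<1 .
\end{equation}
Define
\begin{gather*}
e_i=\gamma_i^2l_i''(q_i),\qquad\kappa=-\frac{D''(1)}K,\qquad\theta=\frac{g'(1)}{g(1)},\\
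E_i=e_i+\theta,\qquad B_i=2-\sigma_i+e_ip_i(1-2\sigma_i).
\end{gather*}
Here $e_i,\kappa\ge0$, and $0<\theta\le1$ by \eqref{eq:cvx}.

Consider a direction $(\dot p,\dot W)$ that preserves \eqref{eq:foc} to first order, and set
\[
u=-\dot\lambda,\quad z_i=\dot q_i/\gamma_i,\quad k=\dot K/K,\quad G=g(1)\dot W/K .
\]
Then $\dot p_i=-u-z_i$, $\dot\gamma_i=-\gamma_ie_iz_i$ and $\dot\sigma_i=-\sigma_i(e_iz_i+k)$. Differentiating \eqref{eq:foc}, the first equation of \eqref{eq:clear}, and the definition of $K$ gives
\begin{align}
B_iz_i&=m_ik-(1-\sigma_i)u,\label{eq:L1}\\
G&=\sigma_0u-\textstyle\sum_j\sigma_jz_j,\label{eq:L2}\\
k&=\theta G-\kappa u-\textstyle\sum_j\sigma_je_jz_j.\label{eq:L3}
\end{align}
Eliminating $G$, we get
\begin{equation}\label{eq:L4}
k=(\theta\sigma_0-\kappa)u-\textstyle\sum_j\sigma_jE_jz_j .
\end{equation}

\begin{lem}\label{lem:test}
Suppose that \eqref{eq:L1} and \eqref{eq:L4} determine $(z,k)$ uniquely from $u$, and that the solution for $u=1$ has $\sum_i\sigma_iz_i<\sigma_0$. Then the equilibrium is regular, and the vector $(dq_i/dW)$ is a positive multiple of $(\sigma_iz_i)$. In particular, $T'(0)$ has the sign of $\sum_i\sigma_im_iz_i$.
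\end{lem}
\begin{IEEEproof}
By linearity and \eqref{eq:L2}, $G$ is a positive multiple of $u$. So $\dot W=0$ forces $u=0$, $z=0$ and $\dot p=0$, which is regularity. If $\dot W=1$, then $u>0$, and \eqref{eq:dT} gives the sign.
\end{IEEEproof}

Let $i$ be such that $B_j>0$ for all $j\ne i$. Solving \eqref{eq:L1} for these $z_j$ and substituting in \eqref{eq:L4} gives
\[
\Omega_ik=\Big(\theta\sigma_0-\kappa+\sum_{j\ne i}\frac{\sigma_j(1-\sigma_j)E_j}{B_j}\Big)u-\sigma_iE_iz_i,
\]
where $\Omega_i=1+\sum_{j\ne i}\sigma_jm_jE_j/B_j$. Multiply the $i$th equation \eqref{eq:L1} by $\Omega_i$, and use $1-\sigma_i=\sigma_0+\sum_{j\ne i}\sigma_j$. The result is
\begin{equation}\label{eq:key}
\Delta_iz_i=-u\Big(\sigma_0(1-\theta m_i)+\kappa m_i+\sum_{j\ne i}\frac{\sigma_jH_{ij}}{B_j}\Big),
\end{equation}
where
\begin{align*}
\Delta_i&=B_i\Omega_i+\sigma_im_iE_i,\\
H_{ij}&=B_j+E_j\big[(1-\sigma_i)m_j-(1-\sigma_j)m_i\big].
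\end{align*}
Since $\theta m_i<1$, the terms of $H_{ij}$ without the factor $e_j$ sum to more than $2-\sigma_j-(1-\sigma_j)=1$. Therefore
\begin{equation}\label{eq:H}
H_{ij}>1+e_j\big[p_j(1-\sigma_j-\sigma_i\sigma_j)-(1-\sigma_j)m_i\big].
\end{equation}

\begin{lem}\label{lem:pos}
If all $B_i$ and all $H_{ij}$ with $i\ne j$ are positive, then white-space is harmful and $dq_i/dW<0$ for all $i$.
\end{lem}
\begin{IEEEproof}
Every $\Delta_i$ is positive. So \eqref{eq:key} determines $z$, and \eqref{eq:L4} determines $k$. For $u=1$ every $z_i$ is negative, and Lemma~\ref{lem:test} applies.
\end{IEEEproof}

\section{The market share threshold}\label{app:share}

Write $Q=D(1)$. Then $K\sigma_0=\eps Q$ and $q_i=K\sigma_i(1-\sigma_i)p_i$. For $j\ne i$ we have $\sigma_i<1-\sigma_j$ and $p_j>1/2$, so $K\sigma_i\sigma_j<2q_j$. Hence
\[
q_i<K\sigma_i\Big(\sigma_0+\sum_{j\ne i}\sigma_j\Big)<\eps Q+2(Q-q_i).
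\]
This gives $\alpha<(2+\eps)/3$. Also $\alpha<1$, because all providers are active.

\subsection{Proof of Theorem~\ref{thm:price}(a)}

By \eqref{eq:foc}, $\gamma_j>q_j$, so $K-\gamma_i\ge\eps Q+Q-q_i$. With \eqref{eq:pth} this gives
\[
m_i=\frac{q_i}{K-\gamma_i}\le\frac{\alpha_i}{1+\eps-\alpha_i}\le\frac13 .
\]
By \eqref{eq:pb}, $\sigma_i/(2-\sigma_i)\le m_i$. So $\sigma_i\le1/2$ and $B_i>0$ for all $i$. The bracket in \eqref{eq:H} is then at least
\[
\frac{1-\frac32\sigma_j}{2-\sigma_j}-\frac{1-\sigma_j}3=\frac{(1-2\sigma_j)(2+\sigma_j)}{6(2-\sigma_j)}\ge0 .
\]
Lemma~\ref{lem:pos} completes the proof.

\subsection{Proof of Theorem~\ref{thm:price}(b)}

We choose the values and first two derivatives of all functions at the intended equilibrium, and then construct the functions.

\emph{Step 1: values and slopes.} Take $\lambda=1$, $D(1)=1$ and $D'(1)=-\eps$. Let $N=n+1$, $q_1=\alpha$, and $q_j=(1-\alpha)/n$ for $j\ge2$. Consider
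\[
m_1=\frac{\alpha}{\eps+(1-\alpha)/t},
\]
which increases with $t$. By hypothesis it is below $1$ at $t=1/2$ and above $1/3$ at $t=1$. Fix $t\in(1/2,1)$ with $1/3<m_1<1$, and then fix $t_1$ with
\[
(1-m_1)/2<t_1<\min\{m_1,1-m_1\}.
\]
Put $t_j=t$ for $j\ge2$, and $\gamma_i=q_i/t_i$ for all $i$. Then $K=\eps+\sum_i\gamma_i$ does not depend on $n$. Set $m_i=q_i/(K-\gamma_i)$, which agrees with the value of $m_1$ above. Set $p_i=t_i+m_i$ and $\ell_i=1-p_i$; the latter is the intended value of $l_i(q_i)$.

These numbers satisfy \eqref{eq:foc}, and $\sigma_1=m_1/p_1>1/2$. As $n\to\infty$, $m_2\to0$. Fix $n$ so large that $q_2<q_1$, $m_2<m_1$, and $0<\ell_i<t_i$ for all $i$.

\emph{Step 2: second derivatives.} Take $e_j=0$ for $j\ge2$, and put $b=n\sigma_2m_2/B_2>0$. Fix $\beta$ with $m_2/m_1<\beta<1$. Since $\sigma_1>1/2$, a choice of $e_1>0$ can give $B_1$ any negative value. Choose it so that $\sigma_1m_1/B_1=-\beta b$. Then
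\begin{align*}
A_1&:=\textstyle\sum_i\sigma_im_i/B_i=(1-\beta)b>0,\\
A_2&:=\textstyle\sum_i\sigma_im_i^2/B_i=(m_2-\beta m_1)b<0 .
\end{align*}
Eliminating $z$ by \eqref{eq:L1} turns \eqref{eq:L2} and \eqref{eq:L3} into
\[
c_1u-A_1k=G,\qquad(\kappa+c_2)u+c_3k=\theta G,
\]
where $c_1,c_2,c_3$ do not depend on $\kappa$. The determinant is $A_1\kappa+O(1)$, so regularity holds for large $\kappa$. With $\dot W=1$ and $\kappa\to\infty$, we get $u\to0$ and $k\to-G/A_1$. Hence
\[
T'(0)=K\sum_i\sigma_im_iz_i\longrightarrow-g(1)A_2/A_1>0 .
\]
Fix $\kappa$ so large that regularity holds, $T'(0)>0$, and $M:=\kappa K>\sum_i\gamma_ie_i$.

\emph{Step 3: the functions.} Define $l_i$ on $[0,q_i]$ with value $\ell_i$, slope $t_i/q_i$ and second derivative $e_i/\gamma_i^2$ at $q_i$. To do so, take $l_i''$ continuous, non-negative and concentrated near $q_i$, with $\int_0^{q_i}xl_i''(x)\,dx=t_i-\ell_i$. Since $0<\ell_i<t_i$, this is possible and gives $l_i(0)=0$ and $l_i'(0)>0$.

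Let $\phi(y)=-\sum_i(l_i^{-1})''(y-p_i)$, a sum of non-negative terms that is so far defined for $\max_ip_i<y\le1$. We have $\phi(1)=\sum_i\gamma_ie_i<M$. Choose $\eta>0$ such that $2\eta<\min_i\ell_i$, $2\eta M<\eps$, and $\phi<M$ on $[1-\eta,1]$. Let $-D''$ equal $0$ on $[0,1-2\eta]$, equal $M$ on $[1-\eta,1]$, and be linear in between. With $D(1)=1$ and $D'(1)=-\eps$, this defines a concave, strictly decreasing $D$ on $[0,1]$.

The residual demands \eqref{eq:res} are now determined for $y\le1$, and $r_i(1-\eta)>r_i(1)=q_i$. Extend each $l_i$ beyond $q_i$ to a latency function so steep that $l_i(r_i(1-\eta))\ge1$. This defines $\phi$ for $y>1$. For $y\ge1$, put $-D''=\max\{M,\phi\}$, and let $p_{\max}$ be the point where $D$ reaches zero.

To induce a delivered price $y\le1-\eta$, provider $i$ would need the negative price $y-l_i(r_i(y))$. For $y\ge1-\eta$ we have $r_i''\le D''+\phi\le0$. By the test in Appendix~\ref{app:cont}, the prices $p_i$ form a strict equilibrium. By Step~2, white-space is beneficial there.

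\section{Log-concave latencies}\label{app:lc}

We use the notation of Appendix~\ref{app:lin}. Since $\sigma_i<1-\sigma_j$ and $m_i=\sigma_ip_i$, inequality \eqref{eq:H} gives
\begin{equation}\label{eq:H2}
H_{ij}>1+e_j(1-\sigma_j)^2(p_j-p_i).
\end{equation}
At a symmetric equilibrium of identical providers, the prices are equal and $\sigma_i<1/2$. So Lemma~\ref{lem:pos} proves Theorem~\ref{thm:lc}(b).

\subsection{Proof of Theorem~\ref{thm:lc}(a)}

Log-concavity gives $e_j(1-p_j)\le1$. As $p_i<1$, \eqref{eq:H2} shows that all $H_{ij}$ are positive. If all $B_i$ are positive, Lemma~\ref{lem:pos} applies. Suppose instead that $B_1\le0$, after relabeling. Then $\delta:=1-\sigma_1<1/2$ and $\sum_{j\ge2}\sigma_j<\delta$. Moreover,
\begin{align}
|B_1|&=e_1p_1(1-2\delta)-(1+\delta),\label{eq:B1}\\
B_j&\ge(1-2\delta)p_jE_j>0\qquad(j\ge2).\label{eq:Bj}
\end{align}
From \eqref{eq:B1} and $e_1(1-p_1)\le1$ we get $p_1\ge(1+\delta)/(2-\delta)$. Thus
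\begin{equation}\label{eq:m1}
m_1\ge\frac{1-\delta^2}{2-\delta}>\delta>m_j\qquad(j\ge2).
\end{equation}

By \eqref{eq:Bj}, $\Omega_1\le1+\delta^2/(1-2\delta)=\sigma_1^2/(1-2\delta)$. Therefore
\[
\Delta_1\ge\frac{\sigma_1^2B_1}{1-2\delta}+\sigma_1^2p_1e_1=\frac{\sigma_1^2(1+\delta)}{1-2\delta}>0 .
\]
So \eqref{eq:key} determines $z_1$ from $u$, and \eqref{eq:L1} then determines $k$ and the other $z_j$. Take $u=1$. Then $v:=-z_1>0$ and
\begin{equation}\label{eq:kv}
m_1k=\delta+|B_1|v .
\end{equation}
By Lemma~\ref{lem:test}, it remains to prove
\begin{equation}\label{eq:goal}
\sum_{j\ge2}\sigma_jz_j<\sigma_1v,\qquad\sum_{j\ge2}\sigma_jm_jz_j<\sigma_1m_1v .
\end{equation}

\emph{Curvatures within $6$ of each other.} For $j\ge2$ we have $m_j\delta/m_1<\delta<1-\sigma_j$. So \eqref{eq:L1} and \eqref{eq:kv} give
\[
z_j<\frac{m_j|B_1|v}{m_1B_j}.
\]
Since $m_j<m_1$, both parts of \eqref{eq:goal} follow from
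\begin{equation}\label{eq:star}
|B_1|\sum_{j\ge2}\frac{\sigma_jm_j}{B_j}\le\sigma_1m_1 .
\end{equation}
Let $\rho=\min_{j\ge2}\rho_j$. Because $\rho_i=e_ip_i(1-\sigma_i)$,
\[
B_j\ge\underline B:=2-\delta+\rho\,\frac{1-2\delta}{1-\delta}\qquad(j\ge2).
\]
Also $\sum_{j\ge2}\sigma_jm_j\le\delta^2$. It therefore suffices to show that $\delta|B_1|\le\sigma_1\underline Bm_1/\delta$. By \eqref{eq:B1} and \eqref{eq:m1},
\begin{align*}
\delta|B_1|&\le(\rho+6)(1-2\delta)-\delta(1+\delta),\\
\sigma_1\underline Bm_1/\delta&\ge(1-\delta)(1-\delta^2)/\delta+\rho(1-2\delta).
\end{align*}
The second right-hand side minus the first equals
\[
\big[(1-3\delta)(1-4\delta)+2\delta^3\big]/\delta .
\]
The product $(1-3\delta)(1-4\delta)$ is negative only for $1/4<\delta<1/3$. There it is at least $-1/48$, while $2\delta^3>1/32$. This proves \eqref{eq:star}.

\emph{Linear demand.} Here $\kappa=0$. We show that $z_j<0$ for all $j\ge2$, which implies \eqref{eq:goal}. Suppose that $z_i\ge0$ for some $i\ge2$. Then $k\ge(1-\sigma_i)/m_i>\sigma_1/\delta>1$. For every $j\ge2$, \eqref{eq:L1} gives $B_jz_j\le p_j(\delta k-\sigma_1)$, and the right-hand side is positive. By \eqref{eq:Bj},
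\[
\sum_{j\ge2}\sigma_jE_jz_j\le\frac{\delta(\delta k-\sigma_1)}{1-2\delta}.
\]
By \eqref{eq:B1} and \eqref{eq:kv},
\begin{multline*}
|B_1|\big[e_1(1-2\delta)v-(\sigma_1k-\delta)\big]\\
=(1+\delta)(\sigma_1k-\delta)-e_1(1-p_1)\delta(1-2\delta).
\end{multline*}
This is positive, since $\sigma_1k-\delta>1-2\delta$ and $e_1(1-p_1)\le1$. Hence $E_1v>(\sigma_1k-\delta)/(1-2\delta)$. Now \eqref{eq:L4} yields the contradiction
\[
k>\frac{\sigma_1(\sigma_1k-\delta)-\delta(\delta k-\sigma_1)}{1-2\delta}=k .
\]

\subsection{Proof of Theorem~\ref{thm:lc}(c)}

Choose $x>0$ with $f(x)f''(x)>f'(x)^2$, and let $\lambda_0=f(x)+xf'(x)$. For small $\tau>0$, take $l_1(q)=\tau^2q$, $l_2(q)=f(q/\tau)$, a linear $l_w$, and $D(y)=p_{\max}-y$. Put $q_2=\tau x$, so that $\gamma_1=\tau^{-2}$ and $\gamma_2=\tau/f'(x)$. Define
\[
\lambda=\lambda_0+\frac{q_2}{1+\gamma_1},\qquad q_1=\frac{\lambda}{2\tau^2+1/(1+\gamma_2)},
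\]
together with $p_i=\lambda-l_i(q_i)$ and $p_{\max}=\lambda+q_1+q_2$. Then \eqref{eq:clear} and \eqref{eq:foc} hold at $W=0$.

The residual demand $r_2$ is concave, so provider~2 plays a strict best response. In terms of the delivered price $y$, provider~1 earns $yr_1(y)-\tau^2r_1(y)^2$ whenever she is active. As $\tau\to0$, this function converges to $y(2\lambda_0-y)$ uniformly on bounded sets. It also converges in $C^2$ near $\lambda_0$, because $\lambda_0-p_2\to f(x)>0$. The limit has a unique, non-degenerate maximum at $\lambda_0$. For small $\tau$, the stationary point $\lambda$ is therefore the unique maximum and is non-degenerate. So the equilibrium is strict.

Now rescale money so that $\lambda=1$. We have $\theta=1$ and $\kappa=e_1=0$. As $\tau\to0$,
\begin{gather*}
\sigma_0=\Theta(\tau^2),\qquad\sigma_2=\Theta(\tau^3),\\
1-m_1=O(\tau^2),\qquad m_2=O(\tau^3).
\end{gather*}
The numbers $B_i$ and $\Delta_i$ have positive finite limits, $H_{21}$ is bounded, and
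\[
\lim H_{12}=1-\lim e_2(1-p_2)=1-\frac{f(x)f''(x)}{f'(x)^2}<0 .
\]
Take $u=1$ in \eqref{eq:key}. Since $\sigma_0(1-m_1)=O(\tau^4)$, we find that $z_1$ is positive and of exact order $\tau^3$, while $z_2=O(1)$. So for small $\tau$ we have $\sum_i\sigma_iz_i=O(\tau^3)<\sigma_0$, and $\sum_i\sigma_im_iz_i=\sigma_1m_1z_1+O(\tau^6)>0$. By Lemma~\ref{lem:test}, white-space is beneficial.

\section{Polynomial latencies}\label{app:poly}

Let $f(x)=\sum_{d=1}^4c_dx^d$ with $c_d\ge0$. For $1\le d\le4$ we have $d(d-1)\le4d-4$. Hence $x^2f''\le4xf'-4f$, and
\[
x^2\big((f')^2-ff''\big)\ge(xf'-2f)^2\ge0 .
\]
Also $0\le xf''/f'\le3$. So Theorem~\ref{thm:lc}(a) applies. For $f(x)=x+x^5$ we have $f(1)f''(1)=40>36=f'(1)^2$, and Theorem~\ref{thm:lc}(c) gives a counterexample of degree five.

For $l_i(q)=q/C_i$, existence at $W=0$ is known~\cite{HTW}; the following argument also gives uniqueness and strictness. Condition \eqref{eq:foc} becomes
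\[
q_i=\lambda C_i\,\frac{1-\sigma_i}{2-\sigma_i},\qquad\sigma_i=\frac{C_i}{|D'(\lambda)|+\sum_jC_j}.
\]
This expression for $q_i$ is continuous and increasing in $\lambda$, and tends to zero with $\lambda$. So $\sum_iq_i=D(\lambda)$ has exactly one root. The residual demands are concave, so the root is a strict equilibrium. White-space is harmful there by the first part, and Lemma~\ref{lem:cont} finishes the proof of Corollary~\ref{cor:poly}.

\section{Quantity competition}\label{app:quant}

Put $s=-D'(\lambda)+Wg'(\lambda)$. The first-order conditions are
\begin{equation}\label{eq:qfoc}
\lambda=l_i(q_i)+q_il_i'(q_i)+q_i/s,
\end{equation}
that is, $m_i=q_i/s$. At $W=0$ they define each $q_i$ as a continuous increasing function of $\lambda$ that tends to zero with $\lambda$. So $\sum_iq_i=D(\lambda)$ has exactly one root. A provider's revenue has a negative second derivative in her own quantity while $\lambda>0$, and is non-positive otherwise. The root is therefore the unique equilibrium, and it is strict.

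Normalize $\lambda=1$. Then $m_i=\alpha_i/\eps<1$, so $\alpha<\min\{1,\eps\}$. Define $u$ and $\theta$ as in Appendix~\ref{app:lin}, and now let
\begin{gather*}
\kappa=-D''(1)/s,\qquad G=g(1)\dot W/s,\qquad x_i=\dot q_i/s,\\
a_i=\big(1+s(2l_i'+q_il_i'')\big)^{-1}.
\end{gather*}
By \eqref{eq:cvx} and \eqref{eq:qfoc}, $2q_il_i'\ge1-m_i$. Hence $0<a_i\le m_i$, with $a_i=m_i$ when $l_i$ is linear. Differentiating \eqref{eq:qfoc} and the first equation of \eqref{eq:clear} gives
\[
x_i=a_i\big(\theta m_iG-(1+\kappa m_i)u\big),\qquad\sum_ix_i=u-G .
\]
With $Z=1+\sum_ja_j(1+\kappa m_j)$, it follows that $Zu=G(1+\theta\sum_ja_jm_j)$ and
\begin{equation}\label{eq:qx}
x_i=\frac{a_iG}{Z}\Big(\theta\Big[m_i+\sum_{j\ne i}a_j(m_i-m_j)\Big]-1-\kappa m_i\Big).
\end{equation}
In particular, $\dot W=0$ forces $x=0$, so the equilibrium is regular.

\emph{Part (a).} Since $N\ge2$, the square bracket in \eqref{eq:qx} is strictly less than
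\[
m_i\Big(1+\sum_{j\ne i}m_j\Big)=\frac{\alpha_i(1+\eps-\alpha_i)}{\eps^2}\le\frac{\alpha(1+\eps-\alpha)}{\eps^2}.
\]
The last step uses $\alpha_i\le\alpha<(1+\eps)/2$. Under \eqref{eq:qth}, every $x_i$ is therefore negative for $\dot W=1$, and \eqref{eq:dT} gives $T'(0)<0$. If $\eps\ge1$, then $\alpha(1+\eps-\alpha)\le\eps\le\eps^2$, so \eqref{eq:qth} holds.

\emph{Part (b).} When all functions are linear, $\theta=1$, $\kappa=0$ and $a_i=m_i$. Then $T'(0)$ has the sign of
\begin{equation}\label{eq:qsign}
\sum_im_i^2\Big(m_i+\sum_{j\ne i}m_j(m_i-m_j)-1\Big).
\end{equation}
Take $D(y)=1+\eps-\eps y$, $q_1=\alpha$, and $n$ further providers with $q_j=(1-\alpha)/n<\alpha$. Put $m_i=q_i/\eps<1$ and $l_i(q)=(1-m_i)q/(2q_i)$. Then \eqref{eq:qfoc} holds at $\lambda=1$, so this is the equilibrium, and it has the required $\alpha$ and $\eps$. The terms of \eqref{eq:qsign} with $i\ge2$ sum to $O(1/n)$. The first term tends to
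\[
m_1^2\big(\alpha(1+\eps-\alpha)/\eps^2-1\big)>0 .
\]
So white-space is beneficial for large $n$, and Theorem~\ref{thm:quant} is proved.

In the duopoly of Section~\ref{sec:discuss}, the normalized margins are $m_i=C_i/(C_i+2)$, namely $0.95$ and $0.2$. Expression \eqref{eq:qsign} equals $0.09025-0.0605>0$.

\end{document}
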